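# Recovery up to Parents from Soft Interventions Can Be Unavoidably Ill-Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ causally related latent variables are observed through an unknown linear map, with one soft intervention on each. For general mechanisms, the best known guarantee recovers each variable up to mixing with its *parents*, to any error $\epsilon$. It does not say how far the recovered variables are from linear dependence. This paper shows that near-dependence can be unavoidable, even when the distributions are known exactly. We construct smooth models, with growing in-degree, whose mixing matrices, covariances, Fisher information, and single-intervention strengths are controlled by absolute constants. On these models, no estimator can ensure, with probability above $0.9$, both recovery up to parents and a least singular value above $C\epsilon+e^{-c\sqrt n}$. At sufficiently high confidence, the obstruction extends to any fixed number of generations of ancestors. Specifically, let $\kappa$ bound the regularity constants and inverse spectral gaps, with $\kappa$ large in terms of $n$, and impose the standard assumption on interventions. For graph depths $D$ between a constant and $\sqrt n$, the best least singular value that can be guaranteed is $\kappa^{-\Theta(D)}$. Allowing mixing with *all* ancestors raises it to at least $\kappa^{-2}$.

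## 1 Introduction

Causal representation learning (CRL) seeks latent variables that explain the observed data and are related through a causal graph. Such variables should retain the information in the data. If they are nearly collinear, a small error erases some directions altogether.

In the linear setting, the learner observes $X=\mathbf GZ$ and returns an encoder $\mathbf H$, which gives the estimate $\hat Z=\mathbf HX$. One soft intervention per node does not identify $Z$ in general, and early guarantees allowed each estimate to mix with all ancestors of its node [2, 3]. Acartürk, Varıcı, Shanmugam, and Tajer [1] gave the first finite-sample guarantees and narrowed ancestors to parents. Under their kernel assumptions, $\mathcal O((\frac1\epsilon\log\frac1\delta)^4)$ samples bring $\mathbf{HG}$ within $\epsilon$ of a matrix that mixes each variable only with its parents.

That criterion places no lower bound on the singular values of $\mathbf H$. When $\mathbf G$ is well conditioned, $\mathbf G^{-1}$ is a well-conditioned encoder with no mixing. One might therefore expect more samples, or a better choice of rows, to supply such a bound. We show that they cannot. All results below are under the assumption on interventions used in [1], restated as Assumption 1.

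- **Recovery up to parents:** There are ten models with absolute regularity constants on which no estimator guarantees $\sigma_{\min}(\mathbf H)>C\epsilon+e^{-c\sqrt n}$ with failure probability below $1/10$. This holds for every sample size.

- **Any fixed number of generations:** For failure probability below $1/n$, the obstruction persists when mixing with $r$ generations of ancestors is allowed, for each fixed $r$.

- **Dependence on model constants:** Let $\kappa$ bound the regularity constants and the inverse of the spectral gap $\eta^*$ of [1]. For $\kappa$ large in terms of $n$, and depth $D$ between a constant and $\sqrt n$, the optimal guarantee at vanishing error and failure probability is $\kappa^{-\Theta(D)}$. In particular, no guarantee of the form $f(n)/\mathrm{poly}(\kappa)$, with $f>0$ and a fixed polynomial, is possible.

- **Stable alternatives:** Recovery up to all ancestors achieves $\kappa^{-2}-\epsilon$. In linear Gaussian models, recovery up to parents achieves $\kappa^{-1}-\epsilon$. Thus the obstruction is absent from the model class used in the experiments of [1].

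**Methodology.** If several models generate the same distributions, a valid encoder must respect all their graphs. We design the graphs so that the rows of any such encoder act as linear local rules in a control network. The true mechanisms keep this network stable by packing a vector into one scalar. Linear rules cannot do so, and under all of them some signal grows geometrically with depth.

The advantage of nonlinear over linear control goes back to Witsenhausen [7] and to Mitter and Sahai [8]. Packing a vector along a curve goes back to Shannon [9]. We handle all linear rules at once by a small-ball and net argument in the style of Gluskin [10], tracking volumes under Gaussian matrices as in [11].

**Related work.** Varıcı et al. [4] establish recovery up to parents from exact distributions. They obtain finer identifiability under an additional nonlinearity assumption, which we do not impose. The closest negative results are those of Squires et al. [2] and of Jin and Syrgkanis [5]. They change the latent basis to show that certain edges or mixing coefficients are unidentifiable. We use the same device to constrain the conditioning of a mixing pattern that *is* attainable. Lee, Jin, and Aragam [6] give finite-sample guarantees with few environments, for linear latent models and a different intervention model. We know of no earlier lower bound on the condition number of every valid encoder.

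**Notations.** Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and identify linear forms with vectors. The set $\mathrm{an}_r(j)$ consists of $j$ and all nodes with a directed path of length at most $r$ to $j$. The depth of a graph is the length of its longest directed path. Constants $c,C>0$ depend only on $r$ unless indicated otherwise.

## 2 Data-generation process

**Latent model and transformation.** A *model* consists of a directed acyclic graph on $[n]$, an invertible matrix $\mathbf G$, and two distinct mechanisms $p_j,q_j$ for each node. These are positive, continuously differentiable conditional densities of $Z_j$ given $Z_{\mathrm{pa}(j)}$. We observe $X=\mathbf GZ\in\mathbb R^n$. A higher observed dimension reduces to this case by projection. We regard row $j$ of $\mathbf G^{-1}$ as a linear form $z_j$.

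**Intervention model.** Environment $0$ uses all the $p_j$. Environment $m$ replaces $p_m$ by $q_m$. Each node is named after the environment that targets it, which removes the permutation appearing in [1].

**Score functions.** Let $p_X^m$ be the density of $X$ in environment $m$. Expectations refer to environment $0$. Define
$$
\boldsymbol d^m=\nabla\log\frac{p_X^m}{p_X^0},\qquad \mathbf R^m=\mathbb E[\boldsymbol d^m(\boldsymbol d^m)^\top],\qquad \mathbf R^{\mathcal M}=\sum_{m\in\mathcal M}\mathbf R^m .
$$
As in [1], $\eta^*$ is the least nonzero eigenvalue of any $\mathbf R^{\mathcal M}$, $\mathcal M\subseteq[n]$. The space $\mathrm{col}(\mathbf R^m)$ is spanned by the values of $\boldsymbol d^m$ and lies in $\mathrm{span}\{z_i:i\in\mathrm{an}_1(m)\}$ [1, Lemmas 2 and 6].

**Assumption 1** ([1]). *For each edge $i\to j$, coordinates $i$ and $j$ of the latent score difference $\mathbf G^\top\boldsymbol d^j$ are linearly independent functions.*

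**Definition 1** (Regularity). *A model is $K$-regular if:*

1. *$\|\mathbf G\|,\|\mathbf G^{-1}\|\le K$;*
2. *the covariance of $X$ has spectrum in $[1/K,K]$ in every environment;*
3. *$\mathbb E[\nabla\log p_X^0\,(\nabla\log p_X^0)^\top]\preceq K\mathbf I$;*
4. *the nonzero eigenvalues of each $\mathbf R^m$ lie in $[1/K,K]$.*

Regularity excludes ill-conditioned mixing, nearly collinear data, nearly deterministic mechanisms, and weak score differences.

## 3 Stable recovery objectives

**Definition 2** (Encoder). *A matrix $\mathbf H\in\mathbb R^{n\times n}$ with unit rows is an $(r,\epsilon)$-encoder for a model if*
$$
\mathbf{HG}=\mathbf C+\mathbf C_{\rm err},\qquad \mathbf C_{j,i}=0\ \text{ for } i\notin\mathrm{an}_r(j),\qquad \|\mathbf C_{\rm err}\|\le\epsilon .
$$

The case $r=1$ is the recovery criterion of [1], whose algorithm also returns unit rows. The case $r=\infty$ is recovery up to ancestors.

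**Definition 3** (Stable recovery). *An estimator is $(r,\epsilon,\sigma,\delta)$–PAC on a model if, with probability at least $1-\delta$, it returns an $(r,\epsilon)$-encoder with $\sigma_{\min}(\mathbf H)\ge\sigma$.*

In a $K$-regular model, each $\hat Z_j$ has variance at least $1/K$, while some unit linear combination of them has variance at most $K\sigma_{\min}(\mathbf H)^2$. A small singular value therefore means that the recovered variables are nearly collinear. The covariance of the true $Z$ has spectrum in $[K^{-3},K^3]$.

**Noisy score model.** Our lower bounds allow any randomized estimator that is given samples or the exact distributions. Our upper bounds use the input model of [1]. There, $N(\tau,\delta)$ samples per environment give estimates satisfying $\max_m\|\hat{\boldsymbol d}^m-\boldsymbol d^m\|_{L^2(p_X^0)}\le\tau$ with probability at least $1-\delta$. The algorithm receives $\hat{\mathbf R}^m=\mathbb E[\hat{\boldsymbol d}^m(\hat{\boldsymbol d}^m)^\top]$.

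## 4 Hard instances and a recovery algorithm

Fix integers $r,T\ge1$ and a large integer $\Lambda$. Set $b=2r+2$. We first need a smooth channel that carries a vector in $\mathbb R^b$ through one scalar.

**Lemma 1** (Curve channel). *There are a smooth curve $\zeta:\mathbb R\to\mathbb R^b$ and a smooth positive conditional density $f(\chi\mid y)$, even in $\chi$, such that $|\zeta'|\le C$ and $|\chi|\le C(1+|\zeta(\chi)|)^b$. For every $y\in\mathbb R^b$ and $\chi\sim f(\cdot\mid y)$,*
$$
\mathbb E\zeta(\chi)=y,\qquad \mathbb E|\zeta(\chi)-y|^{2b}\le C,\qquad \mathbb E|\nabla_{(\chi,y)}\log f|^2\le C .
$$

**Observed variables.** There are $T+1$ layers. Each has $4\nu$ groups, where $\nu=C_1T$ for a large integer $C_1=C_1(r)$. Put $w=4\nu b$. Each group contains the following coordinates of $X$, where every occurrence of $\xi$ denotes a new noise term:

- an *input* $y^0\in\mathbb R^b$;
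- a *delay line* $y^s=y^{s-1}+\xi$, for $s\in[r]$;
- scalar *codes* $\chi^1\sim f(\cdot\mid\Lambda y^r)$ and $\chi^s\sim f(\cdot\mid\zeta(\chi^{s-1}))$, for $2\le s\le r$;
- *decoders* $\hat y=(\zeta(\chi^r)+\xi)/\Lambda\in\mathbb R^b$;
- scalar *guards* $g_i=\xi/\Lambda$, for $i\in[2b-1]$.

Let $\mathbf J$ be a skew-symmetric orthogonal $b\times b$ matrix, and let $a_i=(i^{b-1},\dots,i,1)$. Any $b$ of the $a_i$ are independent. The *residual* of a group is
$$
v=\mathbf J(y^r-\hat y)+\sum_i a_ig_i .
$$
Stack the inputs and residuals of layer $t$ into $y_t^0,v_t\in\mathbb R^w$. The layers are linked by
$$
y_1^0=\xi,\qquad y_{t+1}^0=\Lambda\boldsymbol\Gamma_tv_t+\xi ,
$$
where the matrices $\boldsymbol\Gamma_t$, with $\|\boldsymbol\Gamma_t\|\le3$, are chosen in Lemma 4. The decoders cancel $y^r$ up to an error of order $1/\Lambda$, which offsets the gain $\Lambda$. The guards serve only to control $\eta^*$.

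The entries of $y_1^0$ are the *roots*. The *delay stage* $(s,l)$ of a layer consists of the entries $y^s_l$ of all its groups. The vector $y_{t+1}^0$ is a *dense stage*. Directly before each stage we insert $r$ further coordinates $u^1,\dots,u^r$, its *hubs*, each equal to a noise term. The hubs of $y_{t+1}^0$ belong to layer $t$.

Within a layer, the order is: inputs; delay stages in lexicographic order, with their hubs; codes and decoders, group by group; guards; hubs of the dense stage. This uses at most $C\nu T$ nodes. We append isolated roots to reach $n$.

**Mechanisms.** The *input space* $\mathcal I$ of a delay stage is the span of the $y$-variables that precede it in its layer. For the dense stage $y_{t+1}^0$, it is the span of the entries of $v_t$. Each node $j$ has a linear form $\ell_j$ and a space $\mathcal U_j$ of linear forms:

| Node | $\ell_j$ | $\mathcal U_j$ is spanned by |
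|---|---|---|
| root | $x_j$ | $0$ |
| delay node | $y_l^s-y_l^{s-1}$ | the last hub of its stage |
| dense node | its entry of $y_{t+1}^0-\Lambda\boldsymbol\Gamma_tv_t$ | the last hub of its stage |
| hub $u^1$ | $x_j$ | $\mathcal I$ |
| hub $u^s$, $s\ge2$ | $x_j$ | $u^{s-1}$ |
| code $\chi^1$ | $x_j$ | the entries of $y^r$ |
| code $\chi^s$, $s\ge2$ | $x_j$ | $\chi^{s-1}$ |
| decoder | $x_j$ | $\chi^r$ |
| guard $g_i$ | $x_j$ | $\langle a_i,y^r\rangle$ |

Let $\phi_j\in\mathcal U_j$ be a unit form, chosen below, with $\phi_j=0$ for roots. Let $h$ be the logistic function. For every node other than a code, the noise $\xi_j$ has law $\mathcal N(0,1+h(\phi_j)/n)$ given the earlier coordinates. For a code, write $\xi_j=X_j$. This defines $p_j$. The intervention is
$$
q_j=p_j\rho_j,\qquad \rho_j=1+\tfrac12\sin(\omega\xi_j)\,h(\Lambda^{-b}\phi_j), \tag{1}
$$
where $\omega=\omega(r)$ is a large constant. Since $\xi_j$ is conditionally symmetric, $q_j$ is a conditional density.

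**Latent bases.** We now give several latent explanations of these distributions. By default, $z_j=\ell_j$ for delay nodes and $z_j=x_j$ for all other nodes that are not hubs. Each model makes one kind of exception:

- $\mathsf P_\theta$, for $\theta\in\{0,1\}$: the nodes of $y_{t+1}^0$ use $z_j=\ell_j$ whenever $t\equiv\theta\pmod2$.
- $\mathsf Q_{k,0}$: in group $k$ of every layer, the delay nodes use $z_j=x_j$.
- $\mathsf Q_{k,i}$, for $i\in[2b-1]$: in group $k$ of every layer, node $y_b^s$ uses $z_j=\langle a_i,y^s\rangle$, for each $s\in[r]$.

The *support* of a form is the set of indices with nonzero coefficients in the basis $(z_i)$. The support of a subspace is the union of the supports of its elements. Forms that involve no hubs can be expanded using only the $z_i$ just defined.

For each stage, the space $\Psi=\mathrm{span}\{z_j-\ell_j:j\text{ in the stage}\}$ lies in $\mathcal I$. Choose $\psi\in\Psi$ with $|\psi|\le1$ and $\mathrm{supp}\,\psi=\mathrm{supp}\,\Psi$. Every hub $u$ of that stage receives the latent coordinate $u+\psi$. Finally, set
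$$
\mathrm{pa}(j)=\mathrm{supp}\,\mathcal U_j .
$$

This gives a family $\mathfrak F$ of $2+2w\le n$ models. For $r=1$, we instead apply each exception $\mathsf Q_{k,i}$ to all groups at once, leaving $2+2b=10$ models.

We choose $\phi_j$ so that $\mathrm{supp}\,\phi_j=\mathrm{pa}(j)$ in every model and for every integer $\Lambda$. This excludes only countably many proper subspaces of $\mathcal U_j$. In particular, $\phi_j$ does not depend on $\Lambda$.

**Algorithm 1 – Best-conditioned encoder.** For the upper bounds, we modify the row selection of [1, Algorithm 3]. We make no claim about running time.

1. Take as input the matrices $\hat{\mathbf R}^m$ and a number $\eta\in(0,\eta^*]$.
2. Let $\hat{\mathcal S}(\mathcal M)$ be the span of the eigenvectors of $\hat{\mathbf R}^{\mathcal M}$ with eigenvalues above $\eta/4$.
3. In *parent mode*, set $\mathcal M_j=\{j\}$. In *ancestor mode*, let $\mathcal M_j$ be the intersection of all $\mathcal M\ni j$ with $\dim\hat{\mathcal S}(\mathcal M)=|\mathcal M|$.
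4. Return a matrix that maximizes $\sigma_{\min}$ among those whose row $j$ is a unit vector in $\hat{\mathcal S}(\mathcal M_j)$.

## 5 Conditioning analysis

**Lower bounds.** Our main result states that these regular models have no well-conditioned encoder in common.

**Theorem 1** (Lower bound). *For every $r\ge1$ there is a constant $C$ with the following property. For all integers $T\ge1$, $\Lambda\ge C$, and $n\ge CT^2$, there is a family $\mathfrak F$ of at most $n$ models on $n$ nodes, with ten models when $r=1$, such that:*

*(i) In each environment, all members give the same distribution of $X$.*

*(ii) Each member satisfies Assumption 1, is $\Lambda^{4r+5}$-regular, and has depth at most $CT$. Its mechanisms are smooth, and every observational mechanism depends on all its parents. Moreover, $\eta^*\ge c_{r,T}\Lambda^{-4r-8}$, where $c_{r,T}>0$ depends only on $r$ and $T$.*

*(iii) Every matrix $\mathbf H$ that is an $(r,\epsilon)$-encoder for all members satisfies*
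$$
\sigma_{\min}(\mathbf H)\le\Lambda^{-T/2}+\Lambda^2\sqrt{|\mathfrak F|}\,\epsilon . \tag{2}
$$

*Consequently, if an estimator is $(r,\epsilon,\sigma,\delta)$–PAC on every member and $\delta<1/|\mathfrak F|$, then $\sigma$ is at most the right side of (2).*

Taking $r=1$, $\Lambda$ constant, and $T$ of order $\sqrt n$ gives the following.

**Corollary 1** (Lower bound – Parents). *There are absolute constants $K,C,c$ such that the following holds for $n\ge C$ and $\delta<1/10$. If an estimator is $(1,\epsilon,\sigma,\delta)$–PAC on all $K$-regular models with $n$ nodes that satisfy Assumption 1, then*
$$
\sigma\le C\epsilon+e^{-c\sqrt n}.
$$
*This holds even if the estimator knows every distribution exactly.*

**Remark 1** (Many directions are lost). Let $r=1$ and $\epsilon\le1/2$. Independent copies of the construction give ten models, with absolute regularity constants, whose common $(1,\epsilon)$-encoders all have at least $\lfloor cn/\log^2(1/\epsilon)\rfloor$ singular values below $C\epsilon$.

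**Upper bounds.** Next, we state what Algorithm 1 achieves.

**Theorem 2** (Upper bounds). *Consider a $K$-regular model of depth at most $D$ that satisfies Assumption 1. Let $\epsilon\in(0,1]$ and $\eta\in(0,\eta^*]$. With $N\big(\epsilon\sqrt\eta/(4nK),\delta\big)$ samples per environment, Algorithm 1 is $(r,\epsilon,\sigma_0-\epsilon,\delta)$–PAC in each of the following cases:*

*(i) ancestor mode, with $r=\infty$ and $\sigma_0=K^{-2}$;*

*(ii) parent mode, with $r=1$ and $\sigma_0=\big(\eta^*/(4nK^5)\big)^{(D+1)/2}$;*

*(iii) parent mode, with $r=1$ and $\sigma_0=K^{-1}$, if all $p_j$ and $q_j$ are linear Gaussian.*

**Dependence on model constants.** Corollary 1 bounds the spectral gap of each $\mathbf R^m$, but it does not bound $\eta^*$ uniformly in $n$. The next result accounts for $\eta^*$ as well.

Consider all $\kappa$-regular models on $n$ nodes that satisfy Assumption 1, have depth at most $D$, and have $\eta^*\ge1/\kappa$. Let $\mathsf S_r(n,D,\kappa)$ be the supremum of those $\sigma$ such that, for all $\epsilon,\delta>0$, some estimator given the exact distributions is $(r,\epsilon,\sigma,\delta)$–PAC on this class.

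**Corollary 2** (Optimal exponent). *Fix a finite $r\ge1$. If $\min\{D,\sqrt n\}\ge C$ and $\kappa$ is sufficiently large in terms of $n$ and $r$, then*
$$
\kappa^{-7D}\le\mathsf S_r(n,D,\kappa)\le\kappa^{-c\min\{D,\sqrt n\}},\qquad\text{whereas}\qquad \mathsf S_\infty(n,D,\kappa)\ge\kappa^{-2}.
$$

## 6 Conclusion

The improvement from ancestors to parents in [1] cannot, in general, be combined with a conditioning guarantee that is polynomial in the model constants. At high confidence, the same is true for any fixed number of generations. Recovery up to all ancestors does admit such a guarantee.

The exponent in Corollary 2 is sharp up to a constant factor only for depths up to order $\sqrt n$. Its order for deeper graphs remains open. Our examples also have large constants and growing in-degree, and we do not know the answer for graphs of bounded degree.

# Appendices

## A Proof structure

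- **Appendix B – Equivalent models:** The latent bases define valid models, and together they confine each encoder row to a prescribed subspace.
- **Appendix C – Ill-conditioning:** Every choice of rows from these subspaces is nearly singular. This step fixes $C_1$ and the $\boldsymbol\Gamma_t$, independently of $\Lambda$ and the $\phi_j$.
- **Appendix D – Regularity:** We verify the remaining claims of Theorem 1(ii).
- **Appendix E – Upper bounds:** We prove Theorem 2 and Corollary 2.
- **Appendix F – Curve channel:** We prove Lemma 1.

## B Equivalent models

**Lemma 2.** *Each basis in $\mathfrak F$ defines a model that generates the distributions of Section 4. Its depth is at most $CT$, and $\|\mathbf G\|,\|\mathbf G^{-1}\|\le C\Lambda$. Every observational mechanism depends on all its parents.*

*Proof:* Divide each layer into levels: the inputs, each hub, each delay stage, the codes with a given superscript, the decoders, and the guards. There are at most $CT$ levels. Both $z_j-x_j$ and $\mathcal U_j$ involve only earlier nodes of lower level. Hence $\mathbf G^{-1}$ is unit lower triangular, and every edge raises the level.

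We claim that
$$
\mathrm{supp}(\ell_j-z_j)\subseteq\mathrm{pa}(j). \tag{3}
$$
The left side is empty unless $j$ is a stage node or a hub, in which case it lies in $\mathrm{supp}\,\psi$. For a first hub, $\psi\in\mathcal I=\mathcal U_j$. For a later hub or a stage node, $\mathcal U_j$ is spanned by a hub $u=z_u-\psi$ of the same stage, whose support is $\{u\}\cup\mathrm{supp}\,\psi$. This proves (3).

The densities $p_j,q_j$ depend on $x$ only through $\ell_j$ and $\mathcal U_j$. By (3), they are functions of $z_j$ and $z_{\mathrm{pa}(j)}$. By unit triangularity, they are also the conditional densities of $Z_j$ given the earlier latent variables. So the model generates the stated distributions.

Every form $z_j$ involves only its own layer and the preceding one, and the corresponding blocks of $\mathbf G^{-1}$ have norm at most $C\Lambda$. Thus $\|\mathbf G^{-1}\|\le C\Lambda$. Conversely, a layer is recovered from its inputs and its latent coordinates by a bounded number of substitutions, each of norm at most $C$. The inputs are themselves latent coordinates, except in the alternate layers changed by $\mathsf P_\theta$. There we must add $\Lambda\boldsymbol\Gamma_tv_t$, computed from a layer whose inputs are latent coordinates. Hence $\|\mathbf G\|\le C\Lambda$.

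Finally, for a node other than a code, the conditional variance is strictly increasing in $\phi_j$, which involves every parent. For a code, the conditional mean of $\zeta(\chi^s)$ is $\Lambda y^r$ or $\zeta(\chi^{s-1})$, which also depends on every parent. ∎

This proves Theorem 1(i). Next, for a node $j$ in layer $t$, define a space $\mathcal B_j$ as follows. For roots, set $\mathcal B_j=0$.

| Node | $\mathcal B_j$ is spanned by |
|---|---|
| delay or dense node | the hubs of its stage |
| decoder | the codes of its group |
| code | the $y$-variables and earlier codes of its group, and the delay-stage hubs of its layer |
| guard $g_i$ | $\langle a_i,y^0\rangle$ and the increments $y_l^s-y_l^{s-1}$ of its group, and the delay-stage hubs of its layer |
| hub | all earlier variables in layers $t-r,\dots,t$ |

These spaces do not depend on $\Lambda$ or the $\boldsymbol\Gamma_t$.

**Lemma 3.** *For each node $j$, some member of $\mathfrak F$ satisfies*
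$$
\mathrm{span}\{z_i:i\in\mathrm{an}_r(j)\}\subseteq\mathbb R\ell_j+\mathcal B_j .
$$

*Proof:* **Roots and decoders.** Any model works. The first $r$ generations above a decoder are $\chi^r,\dots,\chi^1$.

**Stage nodes.** Choose $\mathsf P_\theta$ so that every node of the stage uses $z_j=\ell_j$. Then $\psi=0$. The first $r$ generations are the hubs $u^r,\dots,u^1$, and these are their own latent coordinates.

**Hubs.** In $\mathsf Q_{1,0}$, the matrix $\mathbf G^{-1}$ is block diagonal by layers. Every edge therefore advances by at most one layer, which gives the claim.

**Codes in group $k$.** Use $\mathsf Q_{k,0}$. In stage $(s,l)$, the form $\psi$ is a multiple of the latent coordinate $y_l^{s-1}$ of group $k$. The parents of a node of this stage, or of one of its hubs other than the first, are the preceding hub and this coordinate.

Follow a path backward from the code. It stays among the codes and delay nodes of group $k$ and the delay-stage hubs until it reaches an input or a first hub. Reaching either takes at least $r+1$ steps. The latent coordinates of all ancestors met before then lie in $\mathcal B_j$.

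**Guard $g_i$ in group $k$.** Use $\mathsf Q_{k,i}$. The only parent of the guard is $y_b^r$. In the delay stages $(s,l)$ with $l<b$, we have $\psi=0$. In stage $(s,b)$, the form $\psi$ is a multiple of
$$
\langle a_i,y^{s-1}\rangle+\sum_{l<b}a_{i,l}\,(y_l^s-y_l^{s-1}).
$$
The increments here are latent coordinates. For $s\ge2$, the first term is the latent coordinate of $y_b^{s-1}$. A backward path thus stays among the delay nodes of group $k$ and the delay-stage hubs, lowering $s$ by at most one per step, until it reaches an input or a first hub. This again takes at least $r+1$ steps, and all latent coordinates met before then lie in $\mathcal B_j$.

When $r=1$, the last two cases use only the parents of $j$, which lie in its own group. They remain valid when the exception is applied to all groups at once. ∎

## C Ill-conditioning

**Lemma 4.** *If $C_1$ is large enough, there are matrices $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_T$ of norm at most $3$ with the following property. For every integer $\Lambda\ge C$, every matrix $\mathbf H$ whose row $j$ lies in $\mathbb R\ell_j+\mathcal B_j$ and has norm at most $2$, for all $j$, satisfies $\sigma_{\min}(\mathbf H)\le\Lambda^{-T/2}$.*

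*Proof:* The appended roots form a separate diagonal block, so we omit them. Draw all entries of the $\boldsymbol\Gamma_t$ independently from $\mathcal N(0,1/w)$. Probabilities and expectations in this proof refer to these matrices.

Write row $j$ as $\alpha_j\ell_j+\beta_j$ with $\beta_j\in\mathcal B_j$. Since $\ell_j\perp\mathcal B_j$ and $|\ell_j|\ge1$, the parameter $\pi=(\alpha_j,\beta_j)_j$ lies in
$$
\Pi=\{\pi:\ |\alpha_j|\le2,\ |\beta_j|\le2\ \text{ for all }j\}.
$$
There are at most $CT$ hubs, each with $\dim\mathcal B_j\le C\nu$. All other nodes have $\dim\mathcal B_j\le C$. Thus $\Pi$ has dimension at most $C_0\nu T$, where $C_0$ depends only on $r$ and not on $C_1$.

In Steps 1–3, fix $\Lambda$ and $\pi\in\Pi$. The matrix $\mathbf H(\pi)$ is lower triangular with diagonal $(\alpha_j)$, so we may assume that no $\alpha_j$ vanishes.

**Step 1: A linear recursion.** Given root values $y_1^0$, solve $(\mathbf Hx)_j=0$ successively for all other nodes. Then
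$$
|\mathbf Hx|\le2|y_1^0|,\qquad |x|\ge c|v_{T+1}|. \tag{4}
$$
Only the rows of dense nodes involve $\Lambda$ or the $\boldsymbol\Gamma_t$. The other equations of layer $t$ give
$$
v_t=\mathbf M_ty_t^0+(\text{a linear function of earlier layers}),
$$
with all coefficients determined by $\pi$.

**Step 2: $\sigma_{2\nu}(\mathbf M_t)\ge1$.** Set the earlier layers to zero in these equations. Consider the inputs $y_t^0$ for which all $4\nu r$ codes and all $br^2$ delay-stage hubs of the layer vanish. They form a subspace of codimension at most $4\nu r+br^2$.

On this subspace, the definition of $\mathcal B_j$ forces $y^r=y^0$ and $\hat y=0$ in every group. It also makes each guard $g_i$ a fixed multiple of $\langle a_i,y^0\rangle$. So $\mathbf M_t$ agrees there with a block diagonal matrix $\mathbf F$, each block of which is $\mathbf J$ plus a linear combination of the symmetric matrices $a_ia_i^\top$.

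All singular values of $\mathbf F-\mathbf F^\top$ equal $2$. Weyl's inequality gives
$$
2=\sigma_{w-1}(\mathbf F-\mathbf F^\top)\le2\sigma_{w/2}(\mathbf F).
$$
We have $w/2=4\nu(r+1)$ and $\mathrm{rank}(\mathbf M_t-\mathbf F)\le4\nu r+br^2$. Hence $\mathbf M_t$ has at least $4\nu-br^2\ge2\nu$ singular values that are at least $1$, provided $C_1\ge br^2$.

**Step 3: Volume growth.** Use the top $\nu$ right singular vectors of $\mathbf M_1$ as root values. Let the columns of $\mathbf V_t\in\mathbb R^{w\times\nu}$ be the resulting residuals in layer $t$, and write $\mathrm{vol}(\mathbf V)=\det(\mathbf V^\top\mathbf V)^{1/2}$. Then $\mathrm{vol}(\mathbf V_1)\ge1$, and
$$
\mathbf V_{t+1}=\Lambda\mathbf M_{t+1}\boldsymbol\Gamma_t\mathbf V_t+\mathbf W_t ,
$$
where $\mathbf V_t$ and $\mathbf W_t$ are determined by $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_{t-1}$.

Condition on these matrices. Inductively, $\mathbf V_t$ has full column rank almost surely, so $\mathbf V_t=\mathbf{OL}$ with $\mathbf O^\top\mathbf O=\mathbf I$ and $\mathbf L$ invertible. The columns of $\Lambda^{-1}\mathbf V_{t+1}\mathbf L^{-1}$ are independent Gaussian vectors. By Step 2, their covariance dominates $\mathbf P/w$ for an orthogonal projector $\mathbf P$ of rank $2\nu$. If $Y_i$ is the distance from column $i$ to the span of the preceding columns, then
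$$
\mathrm{vol}(\mathbf V_{t+1})=\mathrm{vol}(\mathbf V_t)\,\Lambda^\nu\prod_{i=1}^\nu Y_i .
$$

Condition also on those preceding columns. Project column $i$ onto a $\nu$-dimensional subspace of $\mathrm{col}(\mathbf P)$ orthogonal to them. Whatever its mean, the projection has density at most $(w/2\pi)^{\nu/2}$. The unit ball has volume at most $(2\pi e/\nu)^{\nu/2}$. Therefore
$$
\mathbb P(Y_i\le s)\le(2\sqrt{eb}\,s)^\nu,\qquad\text{and so}\qquad \mathbb E\,Y_i^{-\nu/2}\le2(2\sqrt{eb})^{\nu/2}.
$$
Multiplying these conditional bounds gives $\mathbb E\,\mathrm{vol}(\mathbf V_{T+1})^{-\nu/2}\le(C/\Lambda)^{\nu^2T/2}$.

By (4), $\sigma_{\min}(\mathbf H)\le C/\|\mathbf V_{T+1}\|\le C\,\mathrm{vol}(\mathbf V_{T+1})^{-1/\nu}$. Markov's inequality now yields, for large $\Lambda$,
$$
\mathbb P\Big(\sigma_{\min}(\mathbf H(\pi))>\tfrac12\Lambda^{-T/2}\Big)\le\big(C/\sqrt\Lambda\big)^{\nu^2T/2}\le\Lambda^{-\nu^2T/8}. \tag{5}
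$$

**Step 4: All parameters at once.** The Gaussian norm bound $\mathbb P(\|\boldsymbol\Gamma_t\|>3)\le e^{-w/2}$ [12] shows that all $T$ norms are at most $3$ with probability above $1/2$. On this event, $|\ell_j|\le C\Lambda$, so $\pi\mapsto\sigma_{\min}(\mathbf H(\pi))$ is $C\Lambda$-Lipschitz.

Take a deterministic net of $\Pi$ with mesh $c\Lambda^{-1-T/2}$, so that moving to the net changes $\sigma_{\min}$ by at most $\frac12\Lambda^{-T/2}$. Its size is at most
$$
\big(C\sqrt{\nu T}\,\Lambda^{1+T/2}\big)^{C_0\nu T}\le\Lambda^{2C_0\nu T^2},
$$
once $\Lambda$ is large in terms of $r$ and $C_1$.

Choose $C_1\ge16C_0+8$. By (5) and a union bound, the probability that some net point has $\sigma_{\min}>\frac12\Lambda^{-T/2}$ is at most $\Lambda^{-\nu T^2}\le\Lambda^{-2}$. The sum of these probabilities over all large integers $\Lambda$ is below $1/2$. Some realization of the $\boldsymbol\Gamma_t$ therefore works for all of them. ∎

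**Proof of Theorem 1(iii).** We may assume $\Lambda^2\epsilon\le1$, since $\sigma_{\min}(\mathbf H)\le1$. In each model, $\mathbf H=\mathbf{CG}^{-1}+\mathbf C_{\rm err}\mathbf G^{-1}$, and the second term has norm at most $\Lambda^2\epsilon$ by Lemma 2.

Form $\mathbf H'$ by taking row $j$ of $\mathbf{CG}^{-1}$ from the model that Lemma 3 supplies for $j$. These rows satisfy the hypotheses of Lemma 4. Grouping the rows by model gives $\|\mathbf H-\mathbf H'\|\le\Lambda^2\sqrt{|\mathfrak F|}\,\epsilon$, which proves (2).

By part (i), an estimator's output has the same law under all members. If $\delta<1/|\mathfrak F|$, a union bound shows that some output succeeds for all of them. This proves the final assertion of the theorem. ∎

**Proof of Remark 1.** Fix $\Lambda$ and take $T=\lceil2\log(1/\epsilon)\rceil$, so that $\Lambda^{-T/2}\le\epsilon$. Use $\lfloor n/(CT^2)\rfloor$ independent copies, with the same model index in each. The matrix $\mathbf H'$ above is then block diagonal, and each copy contributes a singular value at most $\epsilon$. Apply Weyl's inequality. ∎

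## D Regularity

**Lemma 5.** *The Fisher information matrix of $p_X^0$ is at most $C\Lambda^2\mathbf I$. In every environment, the covariance of $X$ lies between $c\Lambda^{-2}\mathbf I$ and $C\Lambda^{2b}\mathbf I$.*

*Proof:* For a group, put $e=\Lambda(y^r-\hat y)$. By Lemma 1, the block $(\chi^1,\dots,\chi^r,e)$ has mean zero given all earlier nodes, and $\|e\|_{L^{2b}}\le C$. These blocks, together with the noises of all nodes other than codes and decoders, form a martingale difference sequence. The identities
$$
\Lambda v=\mathbf Je+\sum_ia_i\xi_{g_i},\qquad y_{t+1}^0=\boldsymbol\Gamma_t(\Lambda v_t)+\xi,\qquad \hat y=y^r-e/\Lambda
$$
show that $X$ is the image of this sequence under a linear map of norm at most $C$. In particular, $\mathbb EX=0$.

The expression for an entry of $y^r$ involves only the $e$'s and the Gaussian noises. Burkholder's inequality [13], in the form $\|\sum\Delta_k\|_{L^{2b}}^2\le C\sum\|\Delta_k\|_{L^{2b}}^2$ for martingale differences, gives $\|y^r\|_{L^{2b}}\le C$ in each group. Lemma 1 then gives $\|\zeta(\chi^s)\|_{L^{2b}}\le C\Lambda$, and hence $\mathbb E(\chi^s)^2\le C\Lambda^{2b}$. The martingale differences are uncorrelated and have bounded dimension, so $\mathrm{Cov}(X)\preceq C\Lambda^{2b}\mathbf I$.

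Now fix a direction $x$, and write $\partial_x$ for the derivative in that direction. The terms $\partial_x\log p_j$ are also martingale differences. For a Gaussian node, the conditional second moment is at most $C((\partial_x\xi_j)^2+|x|^2/n^2)$. Over these nodes, $\sum_j(\partial_x\xi_j)^2\le C\Lambda^2|x|^2$. For a code, Lemma 1 bounds the second moment by $C\Lambda^2$ times the squared norm of $x$ on its group. Summing proves the Fisher bound.

The Cramér–Rao inequality for a location family gives $\mathrm{Cov}(X)\succeq c\Lambda^{-2}\mathbf I$. Finally, the density ratios (1) lie in $[1/2,3/2]$, so an intervention changes every variance by a factor in that interval. ∎

**Lemma 6.** *For every node $j$ and every $x\in\mathbb R^n$,*
$$
c\Lambda^{-2b}\big(\ell_j(x)^2+\phi_j(x)^2\big)\le x^\top\mathbf R^jx\le C\Lambda^2\big(\ell_j(x)^2+\phi_j(x)^2\big). \tag{6}
$$
*Consequently, for large $\Lambda$, every member of $\mathfrak F$ is $\Lambda^{4r+5}$-regular and satisfies Assumption 1.*

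*Proof:* Choose $\omega\ge1$ so that the conditional density of each $\xi_j$ has location Fisher information at most $\omega^2$. Integration by parts bounds the conditional mean of $\cos(2\omega\xi_j)$ by $1/2$ in absolute value. Thus $\sin^2(\omega\xi_j)$ and $\cos^2(\omega\xi_j)$ both have conditional mean at least $1/4$.

Since $\rho_j\in[1/2,3/2]$, the quantity $x^\top\mathbf R^jx$ is comparable to $\mathbb E(\partial_x\rho_j)^2$. The derivative $\partial_x\xi_j$ depends only on earlier coordinates, so the cross term vanishes by the symmetry of $\xi_j$. Up to constant factors, $x^\top\mathbf R^jx$ therefore equals
$$
\mathbb E\big[h^2(\partial_x\xi_j)^2+\Lambda^{-2b}(h')^2\phi_j(x)^2\big],
$$
where $h$ and $h'$ are evaluated at $\Lambda^{-b}\phi_j(X)$. By Lemma 5 and Chebyshev's inequality, this argument is bounded by $C$ with probability at least $1/2$. On that event, $h,h'\ge c$.

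Moreover, $\partial_x\xi_j=\lambda\ell_j(x)-\mu\phi_j(x)$ with $\lambda\in\{1,\Lambda\}$ and $|\mu|\le C$. The second term occurs only for decoders. This proves (6).

The forms $\ell_j$ and $\phi_j$ are orthogonal, and $1\le|\ell_j|\le C\Lambda$. So $\mathrm{col}(\mathbf R^j)=\mathrm{span}\{\ell_j,\phi_j\}$, and the nonzero eigenvalues lie in $[c\Lambda^{-2b},C\Lambda^4]$. With Lemmas 2 and 5, this gives regularity with constant $\Lambda^{2b+1}=\Lambda^{4r+5}$.

Let $i\in\mathrm{pa}(j)$. In the latent basis, $\ell_j$ has coefficient $1$ at $j$. The form $\phi_j$ has coefficient $0$ at $j$ and a nonzero coefficient at $i$. The values of $\mathbf G^\top\boldsymbol d^j$, restricted to these two coordinates, therefore span $\mathbb R^2$. This is Assumption 1. ∎

**Lemma 7.** *We have $\eta^*\ge c_{r,T}\Lambda^{-4r-8}$.*

*Proof:* Constants in this proof may depend on $r$ and $T$. Appended roots contribute separate blocks, which (6) covers, so we omit them.

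Fix a nonempty $\mathcal M$, and let $\mathbf A$ have rows $\ell_j,\phi_j$ for $j\in\mathcal M$. By (6), $\mathbf R^{\mathcal M}\succeq c\Lambda^{-2b}\mathbf A^\top\mathbf A$, and the two matrices have the same kernel. It suffices to show that the least nonzero singular value of $\mathbf A$ is at least $c\Lambda^{-2}$.

We remove the term $\mathbf Jy^r$ from every occurrence of a residual in $\mathbf A$. Each group has $2b-1$ guards, so one of two cases applies.

1. **At least $b$ guards belong to $\mathcal M$.** Their forms $\phi_j$ span the entries of $y^r$. Subtract multiples of these rows, with coefficients at most $C\Lambda$, from the rows that involve the residual.
2. **At least $b$ guards do not belong to $\mathcal M$.** Choose $b$ of them. They occur in $\mathbf A$ only through the residual, and their vectors $a_i$ form a basis. Shifting these variables by fixed linear functions of $y^r$ absorbs $\mathbf Jy^r$.

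The result is $\mathbf A'=\mathbf E_1\mathbf A\mathbf E_2$, with invertible factors satisfying $\|\mathbf E_1\|\le C\Lambda$ and $\|\mathbf E_2\|\le C$.

Let $\mathcal Q$ be the set of decoder and guard variables. Each row of $\mathbf A'$ is of one of three kinds:

- a form in $\mathcal Q$ that does not depend on $\Lambda$;
- a form in the other variables that does not depend on $\Lambda$;
- an input variable minus $\Lambda$ times a form of the first kind.

Divide the columns in $\mathcal Q$ by $\Lambda$, and multiply the rows of the first kind by $\Lambda$. The resulting matrix $\mathbf A_0$ does not depend on $\Lambda$. It has the same rank as $\mathbf A$, and $\sigma_k(\mathbf A_0)\le C\Lambda^2\sigma_k(\mathbf A)$ for all $k$. As $\mathcal M$ varies, only finitely many matrices $\mathbf A_0$ arise, so their nonzero singular values are bounded below. ∎

This completes the proof of Theorem 1.

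## E Upper bounds

We use a version of the rank criterion in [1, Lemma 8] and include its short proof.

**Lemma 8.** *Under Assumption 1, $\mathrm{rank}(\mathbf R^{\mathcal M})=|\mathcal M|$ if and only if $\mathcal M$ contains the parents of all its elements. In that case, $\mathrm{col}(\mathbf R^{\mathcal M})=\mathrm{span}\{z_i:i\in\mathcal M\}$.*

*Proof:* The ratio $q_j/p_j$ depends on $z_j$, since otherwise normalization would force $q_j=p_j$. Hence $\mathrm{col}(\mathbf R^j)$ contains a form with a nonzero coefficient at $j$. When the elements of $\mathcal M$ are added in causal order, each raises the rank by at least one.

If $\mathcal M$ contains all parents, the column space lies in the stated span, so it equals that span. Otherwise, let $j$ be the first element with a parent $i\notin\mathcal M$. All earlier column spaces have zero coefficients at $i$ and $j$. By Assumption 1, adding $j$ raises the rank by at least two. ∎

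**Proof of Theorem 2.** We first treat the estimation error, and then exhibit a suitable matrix in each case.

**Perturbation.** Put $\tau=\epsilon\sqrt\eta/(4nK)$, and work on the event that all score-difference errors are at most $\tau$. On tuples of $L^2(p_X^0)$ functions, define
$$
\mathcal D(f_m)_{m\in\mathcal M}=\sum_{m\in\mathcal M}\mathbb E[f_m\boldsymbol d^m],
$$
and define $\hat{\mathcal D}$ likewise. Then $\mathcal{DD}^*=\mathbf R^{\mathcal M}$, $\hat{\mathcal D}\hat{\mathcal D}^*=\hat{\mathbf R}^{\mathcal M}$, and $\|\hat{\mathcal D}-\mathcal D\|\le\sqrt n\,\tau\le\sqrt\eta/4$.

By Weyl's inequality, $\hat{\mathcal S}(\mathcal M)$ has dimension $\mathrm{rank}(\mathbf R^{\mathcal M})$ for every $\mathcal M$. By Lemma 8, ancestor mode finds $\mathcal M_j=\mathrm{an}_\infty(j)$.

A unit vector in $\hat{\mathcal S}(\mathcal M)$ has a preimage under $\hat{\mathcal D}$ of norm at most $2/\sqrt\eta$. Its distance to $\mathrm{col}(\mathbf R^{\mathcal M})$ is therefore at most $\vartheta=\epsilon/(2\sqrt nK)$. Projecting each output row onto the true column space shows that the output is an encoder with error at most $\sqrt n\,\vartheta K\le\epsilon$.

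The two spaces have equal dimension, so every unit vector of the true space is within $2\vartheta$ of a unit vector of the estimated one. The maximum in Algorithm 1 thus falls short of its value for the true spaces by at most $2\sqrt n\,\vartheta\le\epsilon$. It remains to attain $\sigma_0$ in the true spaces.

**Case (i).** Normalize the rows of $\mathbf G^{-1}$. They are feasible by Lemma 8, and the least singular value is at least $K^{-2}$.

**Case (ii).** Let $\mathbf g_j$ be column $j$ of $\mathbf G$, and let $\mathbf P_j$ be the orthogonal projector onto $\mathrm{col}(\mathbf R^j)$. Put $\mathcal M=\mathrm{an}_\infty(j)$. For $m\in\mathcal M\setminus\{j\}$, we have $\mathbf R^m\mathbf g_j=0$. Also $z_j\in\mathrm{col}(\mathbf R^{\mathcal M})$ and $z_j(\mathbf g_j)=1$. Therefore
$$
K|\mathbf P_j\mathbf g_j|^2\ge\mathbf g_j^\top\mathbf R^j\mathbf g_j=\mathbf g_j^\top\mathbf R^{\mathcal M}\mathbf g_j\ge\eta^*/|z_j|^2\ge\eta^*/K^2 .
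$$

Take row $j$ of $\mathbf H$ to be $\mathbf P_j\mathbf g_j/|\mathbf P_j\mathbf g_j|$. The diagonal entries of $\mathbf{HG}$ are at least $s=(\eta^*/K^3)^{1/2}$, and $s\le1$. The off-diagonal part has norm at most $\sqrt nK$ and is supported on the edges. The Neumann series for $(\mathbf{HG})^{-1}$ thus ends at power $D$, which gives
$$
\|\mathbf H^{-1}\|\le\frac Ks\sum_{i=0}^D\Big(\frac{\sqrt nK}{s}\Big)^i\le\Big(\frac{2\sqrt nK}{s}\Big)^{D+1}=\frac1{\sigma_0}.
$$

**Case (iii).** Write the standardized noises of $p_j$ and $q_j$ as $\mathbf b_j^\top x-\mu_j$ and $\tilde{\mathbf b}_j^\top x-\tilde\mu_j$. Then
$$
\boldsymbol d^j(x)=\mathbf b_j(\mathbf b_j^\top x-\mu_j)-\tilde{\mathbf b}_j(\tilde{\mathbf b}_j^\top x-\tilde\mu_j).
$$
If the two vectors are independent, the values of $\boldsymbol d^j$ span both. If they are parallel, the values span their common line, because $\boldsymbol d^j\not\equiv0$. Hence $\mathbf b_j\in\mathrm{col}(\mathbf R^j)$.

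The matrix with rows $\mathbf b_j$ whitens $X$, so its singular values lie in $[K^{-1/2},K^{1/2}]$. After its rows are normalized, the least singular value is at least $1/K$. ∎

**Proof of Corollary 2.** With exact distributions, Algorithm 1 with $\eta=1/\kappa$ attains $\sigma_0$ with no error. Case (i) gives the bound on $\mathsf S_\infty$. For $\kappa\ge4n$, case (ii) gives
$$
\mathsf S_r\ge(4n\kappa^6)^{-(D+1)/2}\ge\kappa^{-7D}.
$$

For the other direction, apply Theorem 1 with
$$
T=\big\lfloor\min\{D/C,\sqrt{n/C}\}\big\rfloor,\qquad \Lambda=\big\lfloor\kappa^{1/(4r+9)}\big\rfloor .
$$
For $\kappa$ large in terms of $n$ and $r$, every member of $\mathfrak F$ belongs to the class. Taking $\delta<1/n$ and letting $\epsilon\to0$ gives $\mathsf S_r\le\Lambda^{-T/2}\le\kappa^{-c\min\{D,\sqrt n\}}$. ∎

## F Curve channel

**Proof of Lemma 1.** Each shell $\{k\in\mathbb Z^b:\|k\|_\infty=R\}$ is connected in the grid graph, since $b\ge2$. Traverse a spanning tree of each shell, starting and ending at $(R,0,\dots,0)$, and then step to the next shell. This gives a walk $k_0,k_1,\dots$ with unit steps. It visits every lattice point at least once and at most $C$ times, and $i\le C(1+|k_i|)^b$.

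Set $\zeta(\chi)=k_i$ when $\big||\chi|-i\big|\le1/4$. Between these intervals, move along the connecting segment using a fixed smooth step function. Then $\zeta$ is smooth and even, and it satisfies both deterministic bounds.

For $\theta\in\mathbb R^b$, let $P_\theta$ have density proportional to $\exp(-|\zeta(\chi)-\theta|^2/2)$. Comparison with sums over $\mathbb Z^b$ shows, uniformly in $\theta$, that the normalizing constant lies in $[c,C]$ and that $\mathbb E_\theta|\zeta-\theta|^{2b}\le C$. Also, $\zeta$ equals each corner of a unit lattice cube containing $\theta$ with probability at least $c$. Hence
$$
c\mathbf I\preceq\mathrm{Cov}_\theta(\zeta)\preceq C\mathbf I .
$$

The laws $P_\theta$ form an exponential family with sufficient statistic $\zeta$. Its mean map is the gradient of the log-partition function, whose Hessian is this covariance. The mean map is therefore a smooth diffeomorphism of $\mathbb R^b$.

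Let $f(\cdot\mid y)$ be the density of the member with mean $y$. It is even, and it satisfies the mean and moment conditions. Finally,
$$
\partial_\chi\log f=-\langle\zeta-\theta,\zeta'\rangle,\qquad \nabla_y\log f=\mathrm{Cov}_\theta(\zeta)^{-1}(\zeta-y),
$$
and both have second moments bounded by $C$. ∎
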